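# How Many Brownian Coefficients Does a Strong Stochastic Flow Map Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong stochastic flow map predicts the pathwise solution of a diffusion SDE from a few coefficients of the driving Brownian motion. We determine how the number of coefficients must grow with the dimension $d$ when the data are arbitrary. For data in the ball of radius $\sqrt d$, and any fixed mean squared error per coordinate in $(0,1)$, the answer is $\exp(d^{1/2+o(1)})$. Legendre coefficients attain this, whereas the usual Grönwall argument gives $\exp(O(d))$. Conversely, we construct data for which no function of $\exp(d^{1/2-\varepsilon})$ linear coefficients predicts the sample appreciably better than the constant zero. Since $O(d)$ Euler steps are accurate in law, strong and weak flow maps are separated by a stretched exponential, with exponent exactly $1/2$.

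## 1 Introduction

McCallum et al. (2026) learn the Itô map of a diffusion model from $N$ Legendre coefficients of the Brownian path. They argue convergence as $N\to\infty$ for a fixed SDE, and generate images in thousands of dimensions with $N=3$. Pan et al. (2026) use five to ten Karhunen–Loève coefficients. Does the structure of a diffusion model guarantee that a modest $N$ suffices?

There is reason to hope so. The denoiser is a martingale along each trajectory, and this alone yields polynomial bounds for sampling in law. We show that pathwise it yields exactly a square root in the exponent. Our contributions are as follows:

- We prove that $\exp(O(\sqrt d))$ Legendre coefficients suffice for every data distribution of unit scale per coordinate.
- We prove that $\exp(d^{1/2-o(1)})$ coefficients are necessary, for every basis, architecture and number of steps.
- We show that below this number the failure is almost total: the coefficients explain an arbitrarily small fraction of the variance.

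## 2 Background and related work

**Diffusion in signal-to-noise time.** Let $\mu$ be a compactly supported law on $\mathbb R^d$. Write $m_t(y)$ for the mean of the law proportional to $e^{\langle y,x\rangle-t|x|^2/2}\mu(dx)$, and consider
$$dY_t=m_t(Y_t)\,dt+dW_t,\qquad Y_0=0. \tag{1}$$
This is the diffusion SDE of McCallum et al. (2026) with time $\alpha^2/\sigma^2$ and state multiplied by $\alpha/\sigma^2$. The change of variables preserves linear functionals of the noise.

Equation (1) is also stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022), and we use the following standard facts. The sample $X=\lim Y_t/t$ has law $\mu$, and $Y_t-tX$ is a Brownian motion independent of $X$. The tilted law $\mu_t$ at $y=Y_t$ is the conditional law of $X$ given the past. Its covariance is $\Sigma_t=\nabla m_t(Y_t)$ and its third cumulant is $\kappa_t=\nabla^2m_t(Y_t)$. Finally,
$$d\mu_t(f)=\langle\operatorname{Cov}_t(f,X),dW_t\rangle,\qquad d\Sigma_t=\kappa_t(dW_t)-\Sigma_t^2\,dt. \tag{2}$$

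**Upper bounds.** Convergence in law needs a number of steps nearly linear in $d$ (Benton et al., 2024). Coupling bounds for general bounded data are exponential in the squared diameter (De Bortoli, 2022). So are the Lipschitz bounds of Mikulincer and Shenfeld (2024) for the map $W\mapsto X$ with Gaussian mixture targets, although they obtain much better bounds under log-concavity.

**Lower bounds.** Information bounds for strong approximation go back to Clark and Cameron (1980). General smooth SDEs can be arbitrarily hard (Jentzen et al., 2016; Yaroslavtseva, 2017), but those constructions design the drift freely. In (1), only $\mu$ can be chosen.

**Borrowed tools.** We use planted models as in El Alaoui et al. (2022), successive decoding as in Joseph and Barron (2014), and a wiretap code (Wyner, 1975). Codebooks of geometrically spaced sizes also appear in the query lower bound of arXiv:2612.31494.

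## 3 The complexity of the Itô map

A *coefficient* is a vector $\int\phi(t)\,dW_t\in\mathbb R^d$, where $\phi$ is a deterministic square-integrable scalar kernel. This covers increments, Legendre coefficients and Karhunen–Loève coefficients. A sampler with $r$ steps and $N$ coefficients per step uses $rN$ coefficients.

Let $N(d,\varepsilon)$ be the least $N$ with the following property. For every $\mu$ supported in $\{|x|\le\sqrt d\}$, some measurable function $\hat X$ of some $N$ coefficients satisfies $\mathbb E|X-\hat X|^2\le\varepsilon d$. The constant $\hat X=0$ achieves $\varepsilon=1$.

**Theorem 1 (Sharp exponent).** *For every fixed $\varepsilon\in(0,1)$, $N(d,\varepsilon)=\exp(d^{1/2+o(1)})$ as $d\to\infty$.*

This follows from the next two theorems.

**Theorem 2 (Upper bound).** *Let $\mu$ be supported in $\{|x|\le\sqrt d\}$, let $\varepsilon\in(0,1)$ and put $S=4/\varepsilon$. Let $\hat Y$ solve (1) driven by the degree-$N$ Legendre approximation of $W$ on $[0,S]$. There is an absolute constant $C$ such that*
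$$\log N\ge C\sqrt{d\,\varepsilon^{-1}\log(2/\varepsilon)}\quad\Longrightarrow\quad\mathbb E|X-m_S(\hat Y_S)|^2\le\varepsilon d .$$

**Theorem 3 (Lower bound).** *For each $\varepsilon\in(0,\frac12)$ there are $0<s_1<s_2$ such that, for all large $d$, some $\mu$ supported in $\{|x|\le\sqrt d\}$ has the following property. Let $\hat X$ be any function of $N\le\exp(d^{1/2-\varepsilon})$ coefficients, the path of $W$ up to time $s_1$, and all increments of $W$ after time $s_2$. Then*
$$\mathbb E|X-\hat X|^2\ge(1-\varepsilon)d .$$

In particular, Euler–Maruyama with $\exp(d^{1/2-\varepsilon})$ steps can be extremely accurate in law and still fail pathwise.

### 3.1 Constructing the data distribution

Fix $\gamma\in(0,10^{-4})$ and let $T$ be a large integer. Set
$$n=\lceil T^\gamma\rceil,\quad K=n^{1/100},\quad\beta=K/n,\quad H=100T,\quad M=nH,\quad k=Tn^{1000},\quad\ell=\lceil\log^2T\rceil .$$
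A quantity is *negligible* if it is $O(T^{-C})$ for every $C$. An event holds *whp* if its complement has negligible probability. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le T^c\zeta$ whp for every $c>0$.

Split $\mathbb R^{Mk}$ into $M$ blocks of dimension $k$. Each block has $2^l$ *sites* at each level $l=1,\dots,H$, and a site $a$ at level $l$ has prior weight $\pi_a=2^{-l}/H$. Each site has an independent codeword $x_a\sim\mathcal N(0,I_k/k)$ in its block.

Draw one *true* site per block from $\pi$, independently, and let $s$ be the indicator vector of the true sites. Set
$$X=\sum_as_ax_a,\qquad\omega_{ab}=\beta s_as_b+g_{ab}.$$
Here $g_{ab}=g_{ba}$ are independent standard Gaussians, indexed by pairs of sites in different blocks. The data distribution $\mu$ is the conditional law of $X$ given the *disorder* $(x,\omega)$.

Write $p_a=\mu_t(s_a=1)$ and $D_a=p_a(1-p_a)$. The next result says that at each time roughly $n$ sites are undecided, and that they behave like weakly coupled spins.

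**Proposition 4 (Local structure).** *There is a disorder with $|\langle x_a,x_b\rangle-\delta_{ab}|\le n^{-490}$ for which the following holds. For each integer $t_0\in[T,3T]$ there is a set $\mathcal A$ of sites, determined by $X$ and the values of $Y$ at integer times. Call $a\in\mathcal A$ clean if no other site of $\mathcal A$ lies in its block. Let $G$ be the matrix $g$ on $\mathcal A$, set to zero within blocks. Then whp, for all $t\in[t_0,t_0+5\ell]$:*

- **(R1)** *We have $|\mathcal A|\prec n^{101}$, $\sum_{a\in\mathcal A}p_a^{3/2}\prec n$, and $D_a\le n^{-98}$ off $\mathcal A$. The number of unclean sites is $\prec1$.*
- **(R2)** *We have $X=\sum_{a\in\mathcal A}s_ax_a+X^\circ$ with $\|\operatorname{Cov}_tX^\circ\|\le n^{-44}$.*
- **(R3)** *Write $\Gamma=\operatorname{Cov}_t(s_{\mathcal A})=B+E$, where $B$ is the within-block part. Then $E=\beta BGB+\Xi+\Xi'$, with*
$$|G_{ab}|\prec1,\quad\|BGB\|\prec\sqrt n,\quad|\Xi_{ab}|\prec K^4n^{-3/2}D_aD_b,\quad\|\Xi'\|\le n^{-44}.$$
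- **(R4)** *Uniformly in $z\in\mathbb R^{\mathcal A}$,*
$$\sum_{a\in\mathcal A:\,p_a\ge0.6}|(Gz)_a|\prec n|z|+n^{3/4}\|z\|_1.$$
*There is a set $\mathcal C_t$ of at least $n/5$ clean sites, with $p_a\in[0.65,0.98]$, such that $\sum_{a\in\mathcal C_t}|(Gz)_a|\ge cn|z|$ whenever $\|z\|_1\le K^6|z|$.*

### 3.2 Amplifying a perturbation

The intuition is as follows. An undecided site amplifies a perturbation by more than $x$ with probability about $1/x$, so the best of $n$ sites gains about $n$. The coupling passes a fraction $\beta$ of the result to every site of the next generation, for a net gain of $\beta n=K$. This repeats about $T/\ell$ times, in a dimension barely above $T^2$.

The proof avoids tail estimates. It uses instead that a martingale cannot reach zero without quadratic variation.

**Proposition 5 (Amplification).** *Let $t_1\in[T,3T]$ and let $V$ be an adapted $C^1$ process on $[t_1,t_1+4\ell]$. On the event that $|V|$ is nondecreasing and $|\dot V-\Sigma V|\le n^{-20}|V|$ throughout, whp*
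$$|V_{t_1+4\ell}|\ge K^{1/10}|\dot V_{t_1}| .$$

**Proposition 6 (Resampling).** *Fix any $N\le\exp(T/\log^3T)$ coefficients. There are Brownian motions $W,W'$ that are conditionally i.i.d. given a $\sigma$-field containing these coefficients, the path on $[0,T]$ and the increments after $3T$. Their samples satisfy $\mathbb P(X\ne X')\ge n^{-403}$.*

A wiretap code then spreads this discrepancy over almost all coordinates. The proofs are in Appendix A.

## 4 Conclusion

The worst-case number of Brownian coefficients needed by a strong flow map is $\exp(d^{1/2+o(1)})$. Legendre coefficients are optimal on this scale. Any guarantee for the small values of $N$ used in practice must therefore rest on properties of the data.

## References

- Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
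- Clark, J. and Cameron, R. (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. *Stochastic Differential Systems*.
- De Bortoli, V. (2022). Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. arXiv:2109.00709.
- El Alaoui, A., Montanari, A. and Sellke, M. (2022). Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. arXiv:2203.05093.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Jentzen, A., Müller-Gronbach, T. and Yaroslavtseva, L. (2016). On stochastic differential equations with arbitrary slow convergence rates for strong approximation. *Commun. Math. Sci.*
- Joseph, A. and Barron, A. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*.
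- Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Ark. Mat.*
- McCallum, S., Blasingame, Z., Herschell, T., Rindtorff, N., Tong, A. and Foster, J. (2026). Strong stochastic flow maps. arXiv:2606.01086.
- Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. arXiv:2111.11521.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*
- Pan, Z., Potaptchik, P., Yao, W., Albergo, M. and Pidstrigach, J. (2026). Itô maps for any-step SDEs. arXiv:2606.11156.
- *Settling the query complexity of diffusion model sampling* (2026). arXiv:2612.31494.
- Wyner, A. (1975). The wire-tap channel. *Bell Syst. Tech. J.*
- Yaroslavtseva, L. (2017). On non-polynomial lower error bounds for adaptive strong approximation of SDEs. arXiv:1609.08073.

## A Proofs

Throughout, $c$ and $C$ denote absolute constants. Whp statements are uniform over polynomially many indices by a union bound. They extend from a polynomially fine time grid to all times, since whp the relevant quantities are Hölder in time with polynomial constants.

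We use two cited inequalities.

- *Hypercontractivity* (Nelson, 1973). If $F$ lies in the $j$-th Wiener chaos and $r\ge2$, then $\|F\|_r\le(r-1)^{j/2}\|F\|_2$.
- *Noncommutative Khintchine* (Lust-Piquard and Pisier, 1991). For fixed matrices $Z_a$ and independent signs or standard Gaussians $\epsilon_a$, in Schatten norms,
$$\Big(\mathbb E\big\|\textstyle\sum\epsilon_aZ_a\big\|_{2r}^{2r}\Big)^{1/2r}\le C\sqrt r\max\big(\|\textstyle\sum Z_aZ_a^\top\|_r,\|\sum Z_a^\top Z_a\|_r\big)^{1/2}.$$
In particular, $\|\sum\epsilon_aZ_a\|^2\prec\Lambda$ if both sums have operator norm at most $\Lambda$ and trace at most $T^C\Lambda$.

### A.1 Proof of Theorem 2

Let $A_t=\int_0^t\operatorname{tr}\Sigma_u^2\,du$. By (2), $\mathbb E[A_S-A_t\mid\mathcal F_t]\le\operatorname{tr}\Sigma_t\le d$. Iterating gives $\mathbb EA_S^r\le r!\,d^r$, so $\mathbb Ee^{A_S/2d}\le2$. By Cauchy–Schwarz, with probability at least $1-\varepsilon/64$,
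$$\int_0^S\|\Sigma_t\|\,dt\le\Lambda:=\sqrt{2Sd\log(128/\varepsilon)} .$$

The truncation error $e=W-W^{(N)}$ satisfies $e_S=0$ and
$$\mathbb E\int_0^S|e_t|^2dt=\sum_{j\ge N}\frac{dS^2}{2(2j-1)(2j+3)}\le\frac{dS^2}{6N}.$$

Put $U=Y-\hat Y-e$. Shifting $y$ by $u$ multiplies the tilted density by at most $e^{2\sqrt d|u|}$, so it multiplies the covariance by at most that factor. Also, $m_t$ is $d$-Lipschitz. Hence, while $|U|\le1/(4\sqrt d)$,
$$|\dot U|\le2\|\Sigma_t\||U|+d|e_t|,\qquad\text{so}\qquad|U|\le de^{2\Lambda}\int_0^S|e_t|\,dt .$$
For the stated $N$, Markov's inequality bounds the right side by $\sqrt\varepsilon/(4\sqrt d)$, outside a further event of probability $\varepsilon/64$. It follows that
$$\mathbb E|m_S(Y_S)-m_S(\hat Y_S)|^2\le\varepsilon d/16+\varepsilon d/8.$$
Since $\mathbb E|X-m_S(Y_S)|^2\le d/S$, the theorem follows. ∎

### A.2 Proof of Proposition 4

We prove the claims with the disorder random. Markov's inequality then provides one fixed disorder. The bound on $\langle x_a,x_b\rangle$ holds whp by a union bound. A star marks the true site of a block.

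**Step 1: a single block.** Give each site auxiliary observations $o_a^1,o_a^2,\dots$, which are independent $\mathcal N(\beta s_a,1)$ given $s$. In block $i$, let $\bar x=Y^i_t/(k+t)$. Let $\lambda_a(t)$ be the density of $\mathcal N(\bar x,I/(k+t))$ relative to $\mathcal N(0,I/k)$, evaluated at $x_a$. For $j\le M$, define
$$L_a(t,j)=\lambda_a(t)\prod_{r\le j}e^{\beta o_a^r-\beta^2/2},\qquad w_a=\pi_aL_a,\qquad q_a=\frac{w_a}{\sum_{b\text{ in block }i}w_b}.$$
Then $q$ is the posterior given the codewords, $Y_t$ and $j$ auxiliary observations.

Blocks are independent. Given $s$ and $Y$, the false $L_a$ in a block are i.i.d. with mean one. Weighting by $L_a$ turns the law of a false site's history into that of a true site. For $t\in[T,4T]$ we have four facts.

(a) The process $\log\lambda^*$ has drift $\frac12|x^*-\bar x|^2$ and quadratic variation rate $|x^*-\bar x|^2$, which is $1+o(1)$ whp. Also $\beta^2M=o(T)$. So whp $\log L^*\in[T/3,3T]$, and it changes by at most $\log n$ in unit time and by $O(\ell)$ over a window. For $t'\le t$ and $j'\le j$, the ratio $L^*(t',j')/L^*(t,j)$ has mean one.

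(b) The true level is uniform and independent of $L^*$. So $\mathbb P(\log w^*\in J)\le C|J|/H$ for intervals $J$ of length at least one.

(c) The total false weight $F$ has conditional mean at most one, and $F\ge1/4$ whp. Indeed, a Gaussian integral gives
$$\mathbb E[L_a^2\mid Y]\le\exp(t^2/k+k|\bar x|^2+\beta^2j)\le e^{4t}\quad\text{whp}.$$
So the levels above $H/2$ contribute mean $\frac12-o(1)$ and variance at most $2^{-H/2}e^{4t}$.

(d) The conditional expected number of false sites with $w_a\ge\delta$ is $\sum_l2^l\,\mathbb P(L\ge\delta H2^l)\le2/(\delta H)$ at most.

**Step 2: removing decided blocks.** Start with $j=0$ and repeat the following while some remaining block has a site with $w_a(t_0,j)\ge e^{\ell^2}$. Remove the first such block and reveal its true site $b$. Use the row $(\omega_{ba})_a$ as the next auxiliary observations for the remaining blocks, and increase $j$. These entries have not been inspected before, so they have the required law.

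Let $I$ be the set of blocks left, and fix the final $j$. Statements that hold whp for each fixed $j$ hold for this one.

By (d), whp no false site ever reaches the threshold. So the revealed sites whp coincide with a function of the disorder and $Y_{t_0}$. Conditioning $\mu_t$ on them therefore changes it negligibly in total variation.

Given the codewords, $Y_{[0,t]}$ and everything revealed, the true sites in $I$ are independent with laws $q$. The Gaussians $g$ between blocks of $I$ remain independent of $s$, $Y$ and the weights. Thus the conditioned $\mu_t$ is the posterior for the product prior $q$, given $\omega$ on $I\times I$.

Let $\mathcal A$ consist of the sites in $I$ with $w_a\ge n^{-100}$ at some integer time of the window. We record four consequences of Step 1.

- Whp $w_a(t)\le n^{-99}$ for the other sites of $I$. For true sites this follows from (a). The expected number of false violators is at most $n^{99}M\,\mathbb P(L^*(t)>nL^*(\lfloor t\rfloor))$, which is negligible.
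- Whp a true site in $\mathcal A$ has $|\log w^*(t_0,j)|\le\ell^2$. By (b), (d) and independence, $|\mathcal A|\prec n^{101}$ and each block contributes $\prec1$ sites. The number of blocks contributing two or more is $\prec1$, because $Mn^{200}/H^2=o(1)$.
- We have $q^*\le4w^*$ by (c), and $\log w^*(t,j)\le2\ell^2$ on $I$. So (b) and Chernoff's bound give, with $\bar n=Cn\ell^2$, whp
$$\#\{i\in I:q_i^*\ge e^{-x}\}\le\bar n(1+x)\quad\text{for all }x\ge0. \tag{3}$$
Hence $\sum_i(q_i^*)^{1/2}\le C\bar n$ whp. Given $q$, this is a sum of independent terms in $[0,1]$ with mean $\sum_aq_a^{3/2}$. Therefore $\sum_aq_a^{3/2}\le C\bar n$ whp.
- Each block has $w^*(t,j)\in[4,8)$ and $F\le2$ with probability at least $1/(3H)$. By the last statement of (a), whp such a block is never removed. So whp at least $n/5$ clean sites have $q_a\in[2/3,32/33]$. These form $\mathcal C_t$.

**Step 3: the joint law of two blocks.** Fix two blocks of $I$, and restrict $q$ and $s$ to the other blocks of $I$. Let $\nu$ be the posterior of those other blocks given the entries of $\omega$ among them. For a configuration $\sigma$, write $\bar\sigma=\sigma-q$, and put
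$$\mathcal R(s,\sigma)=|\langle\bar s,\bar\sigma\rangle|+|\langle q,\bar\sigma\rangle|.$$

Suppose $s$ satisfies (3), and draw $\sigma$ from $q$. Both inner products in $\mathcal R$ are sums of independent bounded centred terms, with total variance $O(\bar n)$. So $\mathbb Ee^{2\mathcal R/\sqrt{\bar n}}\le C$. The overlap $O=\langle s,\sigma\rangle$ satisfies, for $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda O}\le\sum_i\log(1+e^\lambda q_i^*)\le C\bar n(1+\lambda)^2.$$
Since $\beta^2\bar n\to0$, this gives $\mathbb Ee^{2\beta^2O^2}\le Ce^{C\beta^2\bar n^2}$.

Now $\nu(\sigma)=q(\sigma)\mathcal L(\sigma)/Z$, where $\mathcal L$ is the likelihood ratio against pure noise. We have $\mathbb E[\mathcal L(\sigma)\mid s]\le e^{\beta^2O^2}$ and $\mathbb E[1/Z]=1$. Cauchy–Schwarz and Markov's inequality give, whp,
$$\int e^{\mathcal R/\sqrt{\bar n}}d\nu\le e^{\ell+C\beta^2\bar n^2}.$$
By Jensen's inequality, whp $s$ belongs to
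$$\mathcal T=\Big\{s':\int e^{\mathcal R(s',\sigma)/\rho}\,\nu(d\sigma)\le e\Big\},\qquad\rho=\sqrt{\bar n}\,(\ell+C\beta^2\bar n^2)\prec K^2\sqrt n .$$
The conditional law of $s$ is $\nu$, so $\nu(\mathcal T^c)$ is negligible whp.

Let $a,b$ be sites in the two fixed blocks, and let $\omega_a,g_a$ denote rows indexed by the sites of the other blocks. The quantity $|\bar\sigma|^2+2\langle q,\bar\sigma\rangle$ is constant. So the posterior weight of $(a,b)$ is proportional to
$$q_aq_b\,e^{\beta\omega_{ab}+\beta\langle\omega_a+\omega_b,q\rangle}\int e^{\beta\langle g_a+g_b,\bar\sigma\rangle-\beta^2|\bar\sigma|^2}\psi(\sigma)\,\nu(d\sigma),$$
where
$$\log\psi=\beta^2(s_a+s_b)\langle s,\bar\sigma\rangle-2\beta^2\langle q,\bar\sigma\rangle,\qquad|\log\psi|\le2\beta^2\mathcal R(s,\sigma).$$
The part $\sigma\notin\mathcal T$ contributes an expected total weight of at most $C\nu(\mathcal T^c)^{1/2}$, so we discard it.

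Expand the remaining integral in Wiener chaos in $g_a+g_b$. The squared norm of the $r$-th term is
$$\frac{(2\beta^2)^r}{r!}\iint_{\mathcal T^2}\psi(\sigma)\psi(\sigma')\langle\bar\sigma,\bar\sigma'\rangle^r\,d\nu\,d\nu\le C(4\beta^2\rho)^r.$$
This uses Cauchy–Schwarz and $\iint_{\mathcal T^2}\langle\bar\sigma,\bar\sigma'\rangle^{2r}\le e(2r)!\rho^{2r}$. Also $\|\psi-1\|_{L^2(\nu)}\le C\beta^2\rho$. By hypercontractivity the integral equals
$$1+\chi_a+\chi_b+O_\prec(\beta^2\rho),\qquad\chi_a=\beta\Big\langle g_a,\int_{\mathcal T}\bar\sigma\,d\nu\Big\rangle\prec\beta\sqrt\rho .$$
Consequently the weight of $(a,b)$ is
$$q_aq_b\,y_ay_b\big(1+\beta\tilde g_{ab}+O_\prec(K^4n^{-3/2})\big), \tag{4}$$
where $\tilde g=g\mathbf 1_{\{|g|\le\ell\}}$ and $y_a=e^{\beta\langle\omega_a,q\rangle}(1+\chi_a)=1+O_\prec(\beta\sqrt n)$.

Each pair violates (4) with negligible probability, and the factors multiplying $q_aq_b$ have bounded second moments. So the violating pairs have negligible total weight. After a negligible change in total variation, (4) holds uniformly in $a,b$.

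**Step 4: covariances.** By (4), $p_a=q_a(1+O_\prec(\beta\sqrt n))$ up to a negligible $\ell^1$ error. With Step 2, this proves (R1).

Also by (4), the joint law divided by the product of its marginals equals $1+\beta\tilde g_{ab}+O_\prec(K^4n^{-3/2})$, plus a function of $a$ and a function of $b$. The full within-block covariance matrices $B^i$ annihilate constants, and their absolute row sums are $2D_a$. So the cross-covariance of blocks $i,i'$ is
$$\beta B^i\tilde gB^{i'}+\big(O_\prec(K^4n^{-3/2}D_aD_b)\big)_{ab}, \tag{5}$$
up to a negligible $\ell^1$ error.

For $a,b\in\mathcal A$, we restrict the sums in this matrix product to $\mathcal A$. For $a'\notin\mathcal A$ in the block of $a$, we have $B^i_{aa'}=-p_ap_{a'}$.

- Replacing $p_{a'}$ by $q_{a'}$ costs $O_\prec(\beta\sqrt n\,D_aD_b)$ in the product.
- The sums $\sum_{a'\notin\mathcal A}q_{a'}\tilde g_{a'b'}$ are $\prec n^{-49}$ by Hoeffding's inequality, because $q_{a'}\le4n^{-99}$.

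The same estimates apply to the other index and to the double sum. After multiplication by $\beta$, the first error belongs to $\Xi$. The second is $O_\prec(n^{-49}p_ap_b)$ and belongs to $\Xi'$.

On $\mathcal A$ we have $B=\tilde B\operatorname{diag}(p)$, where $\tilde B$ is block diagonal and $\|\tilde B\|\prec1$. Noncommutative Khintchine gives $\|\operatorname{diag}(q)G\operatorname{diag}(q)\|\prec\sqrt n$. This proves (R3).

**Step 5: the remainder.** Let $\mathcal B=\{a:D_a\le n^{-98}\}$, which contains $\mathcal A^c$, and let $\Gamma'=\operatorname{Cov}_t(s_{\mathcal B})$. By (5),
$$\|\Gamma'\|\prec n^{-98}+\beta\sum_{a\in\mathcal B}D_a^2\prec n^{-48}.$$

Let $P$ project each block onto the line through $Y_t^i$, and put $x_a^\perp=x_a-Px_a$. Whp $|Px_a|\le n^{-490}$ for all $a$. The posterior of $s$ does not depend on the signs of the $x_a^\perp$, and given everything else these signs are independent and uniform.

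Apply noncommutative Khintchine to $\sum_{a\in\mathcal B}x_a^\perp(\Gamma'^{1/2}e_a)^\top$. The two variance matrices are $\sum_aD_ax_a^\perp x_a^{\perp\top}$ and a matrix dominated by $2\Gamma'$. The first has norm at most $3n^{-98}$, by near-orthogonality. Hence
$$\Big\|\operatorname{Cov}_t\sum_{a\in\mathcal B}s_ax_a^\perp\Big\|\prec n^{-48}.$$

Given $Y_t$, the squared distance from $PX$ to the vector with blocks $\bar x$ is $\prec M/k$. So $\|\operatorname{Cov}_tPX\|\prec M/k$. Moreover,
$$X^\circ=\sum_{\mathcal B}s_ax_a^\perp+PX-\sum_{\mathcal B^c}s_aPx_a-\sum_{\mathcal B\cap\mathcal A}s_ax_a .$$
The third term is at most $|\mathcal A|n^{-490}$. The fourth has covariance of norm at most $2\|\Gamma'\|$. This proves (R2).

**Step 6: spreading.** Let $\mathcal C$ be $\mathcal C_t$ or $\{a\in\mathcal A:q_a>\frac12\}$. Both are independent of $G$ and have size $\prec n$.

For fixed $b_1,\dots,b_4$, the products $G_{ab_1}G_{ab_2}$ and $G_{ab_1}\cdots G_{ab_4}$ are independent over $a\in\mathcal C$, apart from at most four terms. Their sums concentrate to within $O_\prec(\sqrt n)$. So, uniformly in $z$,
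$$\sum_{\mathcal C}(Gz)_a^2=|\mathcal C||z|^2+O_\prec(\sqrt n\|z\|_1^2),\qquad\sum_{\mathcal C}(Gz)_a^4=3|\mathcal C||z|^4+O_\prec(\sqrt n\|z\|_1^4).$$
Cauchy–Schwarz gives the upper bound in (R4). The lower bound follows from $\|y\|_1\ge\|y\|_2^3/\|y\|_4^2$, since $K^{24}=o(\sqrt n)$. ∎

### A.3 Proof of Proposition 5

Use the window with $t_0=\lfloor t_1\rfloor$, and scale so that $|V_{t_1+4\ell}|=1$. This scale is not adapted. However, it is within a factor $e^{T^C}$ of $|V_{t_1}|$, so we may apply each martingale inequality on polynomially many dyadic scales.

Put $v_a=\langle x_a,V\rangle$ and $c_a=\operatorname{Cov}_t(s_a,X)$. On $\mathcal A$, put $z=Bv$ and $h=\beta Gz$. Proposition 4 gives $\|\Sigma\|\le1$ and
$$\dot v=\Gamma v+O(n^{-19}),\qquad c_a=\sum_b\Gamma_{ab}x_b+O(n^{-21}),$$
$$\|E\|\prec K^4n^{-1/2},\qquad|Ee_a|\prec\beta\sqrt nD_a+n^{-44}.$$

We need two further facts. First, $p_a=\langle x_a,m_t\rangle+O(n^{-490})$, and each block of $m_t$ is a martingale with quadratic variation rate at most $2$. So for $|u-t|\in[n^{-1},1]$,
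$$\max_a|p_a(u)-p_a(t)|+|z(u)-z(t)|\prec|u-t|^{1/2}. \tag{6}$$
Second, $|c_a|\ge D_a/2$ always, by near-orthogonality. By Itô's formula, $\sqrt{D_a}$ has drift $-\frac18D_a^{-3/2}|c_a|^2$. Therefore
$$e^{t/32}\sqrt{D_a(t)}\ \text{ is a supermartingale.} \tag{7}$$

Let $\mathcal S_t=\{a:D_a(t)\ge n^{-4}\}$. This set is adapted, lies in $\mathcal A$, and has size $\prec n^7$. Also $\sum_{\mathcal A\setminus\mathcal S_t}D_a^2\prec1/n$. By (7), whp its sites have negligible $D_a(t+\ell)$.

**Step 1: a martingale identity.** Let $\theta$ be $\mathcal F_t$-measurable and supported on $\mathcal S_t$, with $|\theta_a|\le1$. By (2),
$$d(D_av_a)=(1-2p_a)v_a\langle c_a,dW\rangle+(D_a\dot v_a-|c_a|^2v_a)\,du .$$
The martingale part of $\sum\theta_aD_av_a$ has quadratic variation rate $O(\|\Sigma\|\|\Gamma\||v|^2)=O(1)$.

For clean $a$, the drift is $D_a(Ev)_a-|Ee_a|^2v_a+O(n^{-19})$. The last two terms sum to $O_\prec(1)$, as do the drifts of the unclean sites. At time $t+\ell$ the sum $\sum\theta_aD_av_a$ is negligible. Hence
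$$\sum_a\theta_aD_a(t)v_a(t)=-\int_t^{t+\ell}\sum_{a\text{ clean}}\theta_aD_a(Ev)_a\,du+O_\prec(1). \tag{8}$$

Take $\theta_a=\operatorname{sign}v_a(t)$. The integrand is $\prec\sqrt n\|E\|\prec K^4$. So for $t\le t_1+3\ell$,
$$\sum_{\mathcal A}D_a|v_a|+\|z\|_1\prec K^4 .$$
By (R3), every clean $a$ then satisfies
$$(Ev)_a=D_ah_a+O_\prec(K^8n^{-3/2}D_a+n^{-44}),\qquad\dot v_a=D_a\varphi_a+O_\prec(K^8n^{-3/2}), \tag{9}$$
where $\varphi_a=v_a+h_a$.

**Step 2: testing against Lévy areas.** Let $\delta=1/\lceil\sqrt K\rceil$, and let $t\in\delta\mathbb Z\cap[t_1,t_1+2\ell-1]$. Put $S_t=\{a:0.6\le p_a(t)\le0.99\}$. This set has size $\prec n$ and at most one site per block. For $a\in S_t$, define
$$\zeta_a=\int_t^{t+\delta}\Big\langle x_a,Y_u-\tfrac12(Y_t+Y_{t+\delta})\Big\rangle du,\qquad\theta_a=-\operatorname{sign}\big(\zeta_a\dot v_a(t)\big).$$
Let $\mathcal H$ be generated by $\mathcal F_t$, $X$ and $(Y_u)_{u\ge t+\delta}$. Given $\mathcal H$, the $\zeta_a$ are independent $\mathcal N(0,|x_a|^2\delta^3/12)$, because $Y_u-uX$ is Brownian. Both $\mathcal A$ and $G$ are $\mathcal H$-measurable.

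In the rest of this step, sums and norms involving $\theta$ or $\varphi$ run over the clean sites of $S_t$. Put $\Phi=\|\varphi(t)\|_1$, and note that $|\varphi(t)|\prec1$ by (9).

For bounded $\mathcal H$-measurable $f$, Hoeffding's inequality gives $\|G(\theta f)\|_\infty\prec\sqrt n$. Therefore, at any time $u\le t_1+3\ell$,
$$\sum_a\theta_af_ah_a(u)\prec\beta\sqrt n\,\|z(u)\|_1\prec1. \tag{10}$$
Apply (8) at time $t+\delta$, and use (9) and (10) with $f=D(u)^2$. With $\eta_a=\theta_aD_a(t+\delta)$, we obtain $\sum\eta_av_a(t+\delta)\prec1$. Hoeffding's inequality also gives $\sum\eta_av_a(t)\prec1$. Subtracting,
$$\int_t^{t+\delta}\sum_a\eta_aD_a(u)\varphi_a(u)\,du\prec1. \tag{11}$$

By (6) and (R4), $\|h(u)-h(t)\|_1\prec K\sqrt\delta$ for $u\in[t,t+\delta]$. With (9), this gives
$$\|\varphi(u)-\varphi(t)\|_1\prec\delta\Phi+K\sqrt\delta,\qquad\|v(u)-v(t)\|_1\prec\delta\Phi+K\delta^{3/2}. \tag{12}$$
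Write $\Delta_a=D_a(u)-D_a(t)$ and split
$$D_a(u)\varphi_a(u)=D_a(t)\varphi_a(u)+\Delta_a\big(\varphi_a(u)-\varphi_a(t)\big)+\Delta_a\varphi_a(t).$$
In the first term, the parts $v_a(t)$ and $h_a(u)$ are controlled by Hoeffding's inequality and (10), and $v_a(u)-v_a(t)$ is controlled by (12). The second term is controlled by (6) and (12). Since $K\delta^2\le1$, the two terms contribute $O_\prec(1+\delta^2\Phi)$ to (11).

For the third term, $c_a(u)=D_a(t)x_a+O_\prec(\sqrt\delta)$. So Itô's formula gives
$$\Delta_a=(1-2p_a(t))D_a(t)\langle x_a,Y_u-Y_t\rangle+O_\prec(\delta).$$
The integral of $\langle x_a,Y_u-Y_t\rangle$ is $\zeta_a$ plus an $\mathcal H$-measurable term. By Hoeffding's inequality, that term contributes $O_\prec(1)$. The third term therefore contributes
$$\sum_a(2p_a(t)-1)D_a(t)D_a(t+\delta)|\zeta_a||\varphi_a(t)|+O_\prec(1+\delta^2\Phi).$$
By Gaussian concentration, this sum is at least $c\delta^{3/2}\Phi-O_\prec(1)$. Thus (11) yields $\Phi\prec\delta^{-3/2}\prec K^{3/4}$. By (12),
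$$\sup_{u\in[t,t+\delta]}\ \sum_{a\in S_t\text{ clean}}|\varphi_a(u)|\prec K^{3/4}. \tag{13}$$

**Step 3: the response cannot change.** Take grid times $t<t'\le t+K^{-1/8}$. By (6), $\mathcal C_t\subset S_u$ for all $u\in[t,t']$. By (9) and (13), both $v$ and $\varphi$ change by $O_\prec(K^{3/4})$ in $\ell^1(\mathcal C_t)$. Hence so does $h=\beta Gz$.

Since $\|z\|_1\prec K^4$ and $\beta n=K$, (R4) now gives $|z(t')-z(t)|\prec K^{-1/4}$. Summing over $O(\ell K^{1/8})$ intervals,
$$|z(t+\ell)-z(t)|\prec K^{-1/8}$$
at the first grid time $t\ge t_1$. On $\mathcal S_t$ the vector $z(t+\ell)$ is negligible. Off $\mathcal S_t$ the vector $z(t)$ has norm $\prec n^{-1/2}$. So $|z(t)|\prec K^{-1/8}$. Finally, by (6),
$$|\dot V_{t_1}|\prec|z(t_1)|+\|E\|+n^{-19}\prec K^{-1/8}.$$
This is at most $K^{-1/10}$ whp. ∎

### A.4 Proof of Proposition 6

**Step 1: an initial perturbation.** By (2), $\int_0^\infty\mathbb E\operatorname{tr}\Sigma_t^2\,dt\le2M$, and $\operatorname{tr}\Sigma_t^2$ has drift $\|\kappa_t\|_{\rm HS}^2-2\operatorname{tr}\Sigma_t^3$. Since $\|\Sigma_t\|\le1$ whp on $[T,2T]$, some deterministic $t_*\in[T,2T]$ has $\mathbb E\|\kappa_{t_*}\|_{\rm HS}^2\le Cn$.

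The codewords of $\mathcal C_{t_*}$ are orthogonal. So with probability at least $0.9$, one of them has a unit direction $x$ for which $A=\kappa_{t_*}(x,\cdot,\cdot)$ satisfies $\|A\|_{\rm HS}\le C$. For this site $a$,
$$\Sigma x=D_ax+o(1),\qquad\langle x,Ax\rangle=D_a(1-2p_a)+o(1).$$
Hence $|A\Sigma x|\ge c$. Choose a unit vector $x$ with these two bounds $\mathcal F_{t_*}$-measurably, or an arbitrary one if none exists.

Let $\tau=(T^{C'}(N+3))^{-5}$ for a large constant $C'$. Measure time and Brownian increments from $t_*$. Choose a unit vector $\phi\in L^2[0,\tau]$ that is constant on $N+3$ equal subintervals, and orthogonal to $1$, to $u$, and to the $N$ given kernels. Its primitive $\Psi$ satisfies
$$\Psi(\tau)=0,\qquad\int\Psi=0,\qquad\alpha:=\int\Psi^2\ge\frac{\tau^2}{12(N+3)^2}.$$
Obtain $W'$ by replacing $\xi=\int\phi\,\langle x,dW\rangle$ with an independent standard Gaussian $\xi'$. Thus $W-W'=(\xi-\xi')\Psi x$. The two Brownian motions are conditionally i.i.d. given $W-\xi\Psi x$, which determines all the required information.

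Let $V=Y-Y'$. The derivatives of $m$ up to order three are at most $T^C$. In the Taylor expansion of $V_\tau$ the linear terms cancel, so whp
$$V_\tau=(\xi-\xi')AZ+O(T^C\tau^{5/2}),\qquad Z=\tfrac12\int_0^\tau\Psi\,(W+W')\,du .$$
Given $\mathcal F_{t_*}$, the vector $Z$ is centred Gaussian and independent of $\xi-\xi'$. Its covariance is $\sigma^2I-\frac12\alpha^2xx^\top$, for some $\sigma\in[\alpha,\tau^2]$. The remainder is $o(\sigma)$. So, with probability at least $0.8$,
$$c\sigma\le|\Sigma V_\tau|\le|V_\tau|\le C\sigma,\qquad\sigma\ge(NT)^{-C}. \tag{14}$$

**Step 2: linearization.** After this interval $\dot V=m-m'$, where $m,m'$ are the means of the two posteriors $\mu_t,\mu_t'$. The quantity $\langle V,m-m'\rangle$ is their symmetrized relative entropy. In particular, $|V|$ is nondecreasing. Proposition 4 applies to both solutions.

Let $\mathsf h^2=\int(\sqrt{d\mu_t}-\sqrt{d\mu'_t})^2$. Since both covariances have norm at most one, Cauchy–Schwarz gives
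$$|m-m'|^2\le\mathsf h^2(4+|m-m'|^2),\qquad\mathsf h^2\le\langle V,m-m'\rangle. \tag{15}$$
If $\langle V,m-m'\rangle\le\frac12$, it follows that $|m-m'|\le9|V|$. By continuity, this persists as long as $|V|\le n^{-200}$.

During that period,
$$\lambda:=\log\frac{d\mu_t}{d\mu_t'}=\langle V,X-m\rangle+O(|V|^2).$$
The event $\mathcal E=\{|\lambda|>n^{-100}\}$ has probability $O(n^{-200})$ under both posteriors. By (R1) and (R2), under either posterior $X$ is a vector bounded by $n^{52}$ plus a vector with covariance at most $n^{-44}$. So for every unit vector $e$,
$$\int_{\mathcal E}\langle e,X-m\rangle^2\,d(\mu_t+\mu'_t)\le n^{-43}.$$
Off $\mathcal E$, we have $\mu_t-\mu_t'=\lambda(1+O(n^{-100}))\mu_t$. On $\mathcal E$, we have $|\mu_t-\mu_t'|\le|\lambda|(\mu_t+\mu_t')$. Integrating $\langle e,X-m\rangle$ gives
$$|\dot V-\Sigma V|\le Cn^{-43}|V|.$$

**Step 3: growth.** Let $r_j=|V_{t_*+\tau+4j\ell}|$. As long as the values involved are at most $n^{-200}$, Proposition 5 and (14) give
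$$r_1\ge2r_0,\qquad r_{j+1}-r_j\le4\ell K^{-1/10}r_{j+2}.$$
By induction, $r_{j+1}\ge2r_j$. Since $T/\ell\gg\log(NT)$, the norm $|V|$ reaches $n^{-200}$ before time $3T$. It was below half that value at a time at most $8\ell$ earlier.

So, with probability at least $\frac12$, there is a time at which $|m-m'|\ge n^{-201}$ and both covariances have norm at most one. Stop at the first such time. By (15), the two posteriors are then at total variation distance at least $n^{-402}/18$. They are the conditional laws of $X$ and $X'$. Hence $\mathbb P(X\ne X')\ge n^{-403}$. ∎

### A.5 Proof of Theorem 3

Choose $T$ maximal with $T^2n^{1500}\le d$. Take $\gamma$ small enough that $d^{1/2-\varepsilon}\le T/\log^3T$ for large $d$.

Let the *core* be the product of $n^{404}$ copies of the distribution in Proposition 4. Its dimension is $d_0=100T^2n^{1405}=o(d)$, its squared radius is $R^2=O(Tn^{405})$, and it has $e^{o(d)}$ atoms at mutual distance at least one. Apply Proposition 6 independently in each copy. The two core samples then differ with probability at least $1-e^{-n}$.

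Put $T_1=32H$. By (7), $\sum_a\mathbb ED_a(T_1)\le M2^{H+1}e^{-H}$ in each copy. So the posterior mean at time $T_1$ recovers the core with negligible error.

**Adding a code.** Let $d_1=d-d_0$. Fix a small $\varsigma>0$, and set $\varrho^2=\varsigma/T_1$. To each core atom assign $J=\lceil e^{2\varsigma d_1}\rceil$ independent uniform words in $\{\pm\varrho\}^{d_1}$. The data consist of a core sample followed by a uniformly chosen one of its words.

Let $P_t$ be the law of the last $d_1$ coordinates of $Y_t$ given the core, and let $Q_t$ be its average over codes. Cauchy–Schwarz against the density of $\mathcal N(0,T_1I)$ gives
$$\mathbb E\,\mathrm{TV}(P_{T_1},Q_{T_1})\le\big(e^{T_1\varrho^2d_1}/J\big)^{1/2}\le e^{-\varsigma d_1/2}.$$
Earlier times are covered by data processing. Fix a code that meets this bound up to a factor of three, on average over the core. By Hoeffding's inequality, we may also require distinct words to have inner product at most $C\sqrt\varsigma\,\varrho^2d_1$.

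**The code does not disturb the core.** Up to time $T_1$, observing the last coordinates changes the core drift by at most $CRe^{-\varsigma d_1/2}$ in $L^1$. Compare with the core-only equation driven by the same noise. Grönwall's inequality costs a factor $e^{R^2T_1}=e^{o(d)}$, so the two core trajectories are exponentially close in $L^1$. Their limiting core samples therefore agree with probability $1-o(1)$.

This applies to both $W$ and $W'$, which we take equal in the last $d_1$ coordinates. So the two full samples use different words with probability $1-o(1)$.

**Conclusion.** Divide the data by $\varrho$, which multiplies time by $\varrho^2$. The core now has squared norm at most $R^2/\varrho^2\le d_0$. Hence $d_1\le|X|^2\le d$. The interval $[T,3T]$ becomes $[s_1,s_2]=[\varsigma/3200,\,3\varsigma/3200]$.

Let $\mathcal G$ be the $\sigma$-field given which $W$ and $W'$ are i.i.d. Every admissible $\hat X$ is $\mathcal G$-measurable, so
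$$\mathbb E|X-\hat X|^2\ge\mathbb E|X|^2-\mathbb E\big|\mathbb E[X\mid\mathcal G]\big|^2=\mathbb E|X|^2-\mathbb E\langle X,X'\rangle\ge\big(1-C\sqrt\varsigma-o(1)\big)d .$$
Taking $\varsigma$ small completes the proof. ∎

## B Limitations

The bounds on $\log N$ match up to a factor $d^{o(1)}$, and we do not determine that factor. The lower bound concerns linear coefficients with deterministic kernels. Some restriction is necessary, since the sample is itself a nonlinear functional of the path. The hard distribution has exponentially many atoms, and we make no claim that images or molecules behave like it.
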